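# Maintaining Proportional Committees with Limited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

When candidates join or leave an election, a proportional committee can often be repaired with one or two replacements. The known algorithms for this task remember their earlier decisions, while an ordinary voting rule sees only the current election. We ask how much of the past has to be remembered. For committees of size $k$, we show that every deterministic rule satisfying justified representation can be forced to replace $k/4$ members at each of arbitrarily many arrivals. No anonymity or neutrality is assumed. We then determine the trade-off between memory and stability under arrivals up to a logarithmic factor. In particular, $\Theta(k)$ bits are necessary and sufficient for constantly many amortized changes. For ranked preferences, rules satisfying proportionality for solid coalitions need $\Omega(k^{1/3})$ changes where an algorithm with memory needs one. Rank-JR needs $\Omega(k)$ changes regardless of memory, which answers a question of Dong and Peters. In proportional clustering, memory is needed for every factor below $3$ and unnecessary for the factor $2+\sqrt5$.

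## 1. Memory in Dynamic Committee Selection

In multiwinner voting, $n$ voters elect $k$ candidates, and proportionality asks that every sufficiently large and like-minded group be represented. The pool of candidates often changes after the first election. A deliberation platform that displays $k$ representative comments, for example, keeps receiving new comments and retiring old ones. Its display should stay representative without being overhauled after every post.

Dong and Peters (2025) showed that this is frequently possible. When a candidate arrives, one swap is enough to maintain proportionality for solid coalitions (PSC) with ranked ballots, or proportional justified representation+ (PJR+) with approval ballots. Their algorithms repair the previous committee, so the winners depend on the history. Two platforms with identical ballots and identical comments may display different committees, and a user cannot check the display by recounting the ballots.

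Rerunning a fixed voting rule after each update would avoid both problems. Familiar rules were not designed to be stable, but one could hope to design a rule that is. This leads to our question: can a proportional voting rule be stable on its own, and if not, how much does it have to remember?

**Our Results** For approval ballots, no deterministic rule is stable, even under the weak axiom of justified representation (JR). Every JR rule replaces at least $k/4$ members at each step of some arbitrarily long sequence of arrivals. Exchanging one candidate for a near-copy can replace half of the committee. For $\alpha$-approximate JR, the optimal number of changes is $\Theta(k/\alpha)$ (Theorem 3.2).

We then allow $b$ bits of memory. Making amortized $L$ changes requires $b+1=\Omega(k/L)$ (Theorem 3.3). Conversely, for $2\le L\le k$ we maintain PJR+ under arrivals with $\mathcal O((k/L)\log L)$ bits, however many voters and candidates there are (Theorem 3.4).

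For ranked ballots, every PSC rule makes $\Omega(k^{1/3})$ changes after some single update (Theorem 4.1). The best previous bound was $\Omega(\log\log k)$, proved for general algorithms under withdrawals. For rank-JR, we raise the lower bound of Dong and Peters for general algorithms from $\Omega(\sqrt k)$ to the optimal $\Omega(k)$ (Theorem 4.2). Finally, the approval lower bounds extend to $\gamma$-proportionally fair clustering for all $\gamma<3$, whereas $\gamma=2+\sqrt5$ needs no memory (Theorem 5.1).

**Further Related Work** The closest technique is due to Yoshida and Zhou (2021). They show that deleting one edge of an $n$-vertex graph can change $\Omega(\log^* n)$ edges in the output of any deterministic constant-factor matching algorithm. They use Ramsey's theorem to make the algorithm depend only on the order of labels, in the manner of Naor and Stockmeyer (1995), and then shift the labels along a cycle. Berger et al. (2022) also use Ramsey's theorem against memoryless algorithms.

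We borrow the shift. However, the hard cycle of Yoshida and Zhou occupies a vanishing part of the vertex set. In an election, a group has a claim only if it contains a $1/k$ share of *all* voters, and a rule can use the names of these voters to break the symmetry. Our main tool is an electorate in which names do not help (Lemma 2.1).

Within social choice, Oh and Peters (2026) study the requirement that the remaining winners stay elected when some winners resign, and its conflict with JR. We count replacements, and we allow any candidate to join or leave. Robustness to changes in the *ballots* has been studied for specific rules (Faliszewski et al., 2026) and for randomized rules (Kehne et al., 2025). Dong et al. (2025) and Dong and Peters (2026) show that particular JR and rank-JR committees cannot be connected by swaps. This does not by itself restrict an algorithm, which may avoid those committees.

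## 2. Model and Notation

**Static Framework** Let $N=[n]$ be the voters and $C^*$ a countably infinite set of candidates, each with a fixed index. An *instance* $(C,P|_C,k)$ consists of a finite set $C\subseteq C^*$ with $|C|\ge k$, the restriction of a preference profile $P$ to $C$, and the target size $k$. A *static rule* maps every instance to a committee $W\subseteq C$ of size $k$. It is deterministic but otherwise arbitrary, and it may use the names of voters and candidates. A group of voters is *$\ell$-large* if it has at least $\ell n/k$ members.

**Algorithms with Memory** We consider sequences $C_0,C_1,\dots$ in which each step adds or removes one candidate. A sequence is *incremental* if all steps are arrivals and *decremental* if all steps are withdrawals. Candidates need not arrive in the order of their indices, as the indices would otherwise record the history.

Moving from a committee $W$ to a committee $W'$ makes $|W\setminus W'|=\frac12|W\triangle W'|$ *changes*. This quantity satisfies the triangle inequality. An algorithm is *robust* if it makes at most one change per step. It makes *amortized $L$ changes* if, for every $t$, it makes at most $tL$ changes in the first $t$ steps.

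An algorithm *with $b$ bits of memory* consists of static rules $f_1,\dots,f_{2^b}$ and a state $\sigma_t\in[2^b]$. At time $t$, it applies $f_{\sigma_t}$ to the current instance. The initial state is computed from the initial instance. Each later state is computed from the previous state and the instances before and after the step. Thus, $b=0$ means rerunning a static rule. Our lower bounds hold even if the states are chosen with knowledge of the entire sequence.

**Periodic Profiles** We describe preferences by real *scores*. With approval ballots, a voter approves the candidates with positive score. With ranked ballots, she orders the candidates by decreasing score and breaks ties by index.

A *template* consists of a period $p$, a number of rows $d$, a finite set $G$, and a function $\varphi\colon G\times[d]\times\mathbb Z_p\to\mathbb R$. Suppose that we are given candidates $c_{i,j}$ for $i\in[d]$ and $j\in[M]$. The *window* of length $m\le M$ with offset $a\in\{0,\dots,M-m\}^d$ is
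$$C(a,m)=\{c_{i,a_i+j}: i\in[d],\ j\in[m]\}.$$
The next lemma realizes any template, up to a small share of the voters, so that moving a row of the window moves the winners in that row along with it.

**Lemma 2.1.** *Fix a template, a target size $k$, finitely many static rules, $M\in\mathbb N$, and $\varepsilon>0$. There are a profile and distinct candidates $(c_{i,j})_{i\in[d],j\in[M]}$, with indices increasing in $j$, such that:*

*(i) There are disjoint sets of voters, one for each type $(g,u)\in G\times\mathbb Z_p^d$, each of size at least $(1-\varepsilon)\frac{n}{|G|p^d}$. Voters of type $(g,u)$ give $c_{i,j}$ the score $\varphi(g,i,j-u_i)$.*

*(ii) For each of the rules and each $m\le M$ with $dm\ge k$, there is a pattern $J\subseteq[d]\times[m]$ such that, for every offset $a$, the rule elects $\{c_{i,a_i+j}:(i,j)\in J\}$ from $C(a,m)$.*

*Proof.* Choose $h\ge M$ such that $p$ divides $h-M+1$ and
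$$\left(\frac{h-M+1}{h+M-1}\right)^d\ge1-\varepsilon.$$
Let $w=h+M-1$, and let $s$ be the number of rules. By Ramsey's theorem (Ramsey, 1930), there is an $R$ with the following property. Whenever the $dw$-element subsets of $[R]$ are colored with $2^{sdM^2}$ colors, some set of size $d(w+M-1)$ has all its $dw$-element subsets in one color.

The candidates are the pairs $(i,X)$, where $i\in[d]$ and $X$ is an $h$-element subset of $[R]$. We index them in order of increasing $\min X$. All other members of $C^*$ get score $0$ and are never used. The voters are the pairs $(g,\pi)$, where $g\in G$ and $\pi$ is a permutation of $[R]$. For $X=\{x_1<\dots<x_h\}$, let $\operatorname{top}_\pi(X)$ be the position $q\in[h]$ that maximizes $\pi(x_q)$. Voter $(g,\pi)$ gives candidate $(i,X)$ the score
$$\varphi\bigl(g,\,i,\,-\operatorname{top}_\pi(X)\bigr).$$
This exploits that the maximum of a sliding window rarely changes, as in the document fingerprints of Schleimer et al. (2003).

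For a set $Y=\{y_1<y_2<\dots\}$, write $Y[j]=\{y_j,\dots,y_{j+h-1}\}$. Given a $dw$-element set $Z\subseteq[R]$, split it into consecutive blocks $Z_1,\dots,Z_d$ of size $w$. For every $m\le M$ with $dm\ge k$, run every rule on $\{(i,Z_i[j]):i\in[d],j\in[m]\}$ and record which pairs $(i,j)$ win. This record is the color of $Z$. There are at most $2^{sdM^2}$ colors, so there is a monochromatic set $H$ of size $d(w+M-1)$. Split $H$ into consecutive blocks $H_1,\dots,H_d$ of equal size, and set $c_{i,j}=(i,H_i[j])$.

For (ii), given an offset $a$, let $Z_i$ consist of the elements of $H_i$ at positions $a_i+1,\dots,a_i+w$. Then $(i,Z_i[j])=c_{i,a_i+j}$ for $j\le m$. Hence, the winning positions in $C(a,m)$ are recorded in the color of $Z_1\cup\dots\cup Z_d$, which does not depend on $a$.

For (i), let $q_i\in[w]$ be the position at which $\pi$ is largest among the first $w$ elements of $H_i$. If $M\le q_i\le h$, this element lies in $H_i[j]$ for all $j\in[M]$, and therefore
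$$-\operatorname{top}_\pi(H_i[j])=j-(q_i+1).$$
We give voter $(g,\pi)$ the type $(g,u)$ if $M\le q_i\le h$ and $q_i+1\equiv u_i \pmod p$ for all $i$. For a uniformly random $\pi$, the positions $q_i$ are independent and uniform, since the blocks are disjoint. Thus, each $u$ arises from a share $\bigl(\frac{h-M+1}{pw}\bigr)^d\ge(1-\varepsilon)/p^d$ of the permutations. $\square$

A *run* of a finite set $S\subseteq\mathbb Z$ is a maximal interval contained in $S$. If $S$ has $\rho$ runs, then
$$|S\triangle(S+1)|=2\rho. \tag{1}$$
It therefore suffices to find templates in which proportional committees have many runs. When $d=1$, we omit the row index.

## 3. Approval Preferences

In this section, every voter $v$ has an approval set $A_v$. For $\alpha\ge 1$, a committee $W$ satisfies

- *$\alpha$-JR* if there is no $\alpha$-large group whose members approve a common candidate and approve no member of $W$. The case $\alpha=1$ is JR (Aziz et al., 2017).
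- *PJR+* if, for every $\ell\in[k]$, every $\ell$-large group $N'$ approving a common candidate outside $W$ has $|W\cap\bigcup_{v\in N'}A_v|\ge\ell$ (Brill and Peters, 2023).

PJR+ implies JR, and the axiom $\alpha$-EJR+ studied by Dong and Peters (2025) implies $\alpha$-JR. Our lower bounds thus apply to these axioms as well.

*Example* 1. Let $k\ge2$. Place $2k-1$ voters on a cycle, and let $c_1,\dots,c_{2k-1}$ be its edges in cyclic order, each approved by its two endpoints. A JR committee omits $k-1$ edges, but never three consecutive ones. It therefore forms at least $(k-1)/2$ separate stretches of the cycle. Now replace $c_1$ by an identical candidate $c_{2k}$. A rule that ignores the names of voters and uses only the relative order of the candidates' indices sees the same election, rotated by one step. Its committee rotates too, which makes at least $(k-1)/2$ changes.

A rule can escape this example by consulting the names of the voters. Lemma 2.1 rules out every such escape, at the price of a very large electorate.

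**Static Rules** Let $x=\frac{k}{\alpha d}>1$. Choose an integer $r\ge2$ so large that $p=\lceil rx\rceil-1$ satisfies
$$p\ge\max(r,k+1)\qquad\text{and}\qquad\frac{p-k}{2r-2}>\left\lceil\frac x2\right\rceil-1.$$
This is possible because $p/r\to x$ as $r\to\infty$. The *arc template* has $G=[d]$. It sets $\varphi(g,i,z)=1$ if $g=i$ and $z\in\{0,\dots,r-1\}$, and $\varphi(g,i,z)=0$ otherwise. We always use it with $0<\varepsilon\le1-\frac p{rx}$.

**Lemma 3.1.** *Apply Lemma 2.1 to the arc template. In a window of length at least $p$, the positions of any $\alpha$-JR committee form at least $x/2$ runs in every row.*

*Proof.* Fix a row $i$, and let $Q\subseteq\mathbb Z_p$ contain the residues of all $j$ for which $c_{i,j}$ is elected. For a candidate $c_{i,j}$ in the window, consider the voters of the types $(i,u)$ with $u_i\in\{j-r+1,\dots,j\}$. There are at least
$$(1-\varepsilon)\frac{rn}{dp}\ge\frac{n}{dx}=\frac{\alpha n}{k}$$
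of them. They all approve $c_{i,j}$. In the window, they approve only candidates of row $i$ with residues in $\{j-r+1,\dots,j+r-1\}$. Every residue occurs in the window, so $\alpha$-JR implies that $Q$ meets any $2r-1$ cyclically consecutive residues.

At least $p-k$ residues lie outside $Q$, and they form cyclic gaps of length at most $2r-2$. By the choice of $r$, there are at least $\lceil x/2\rceil$ gaps. Each gap is immediately preceded by a different residue in $Q$, and an elected position with this residue ends a run. $\square$

**Theorem 3.2.** *Let $1\le\alpha<k$, let $f$ be a static rule satisfying $\alpha$-JR, and let $T\ge1$ and $\delta>0$.*

*(a) There is a sequence of $T$ exchanges, each of which causes at least $\frac k{2\alpha}$ changes. Each exchange replaces the candidate of lowest index by a new candidate of highest index, and at most $\delta n$ voters approve exactly one of the two.*

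*(b) There are an incremental and a decremental sequence of $T$ steps in which every step causes at least $\frac k{4\alpha}$ changes.*

*Conversely, some static rule satisfies $\alpha$-JR and makes at most $\frac k\alpha+1$ changes per step.*

*Proof.* Apply Lemma 2.1 to $f$ and the arc template with $d=1$, $M=p+2T$, and $\varepsilon\le\delta$. By property (ii), Lemma 3.1, and Equation (1), two windows of the same length $m\ge p$ whose offsets differ by one have committees at least $\frac k{2\alpha}$ changes apart.

For (a), take the windows $C(0,p),\dots,C(T,p)$. Each exchange replaces some $c_j$ by $c_{j+p}$. All voters who have a type give these two candidates the same score, and at most $\varepsilon n$ voters have no type.

For (b), start with $C(T,p)$. From a window $C(a,m)$, one arrival leads to $C(a,m+1)$ and another leads to $C(a-1,m+1)$. The committees of these two windows are at least $\frac k{2\alpha}$ changes apart. One of them is thus at least $\frac k{4\alpha}$ changes away from the current committee, and we move to that window. The choice of $M$ allows $T$ such steps. Reversing them gives the decremental sequence.

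For the converse, start with the empty set. While some group witnesses a violation of $\alpha$-JR, add a candidate that it commonly approves. Each addition represents at least $\alpha n/k$ new voters, so there are at most $g=\lfloor k/\alpha\rfloor$ additions. Fill the remaining seats in order of index. The committee then contains the $k-g$ available candidates of lowest index, and one step removes at most one candidate from this set. $\square$

Part (a) describes a platform on which the oldest comment expires whenever a new one is posted. In this setting, it does not even help to know the order in which the current comments arrived.

**Bounded Memory** A counter would be enough to track how far a single window has moved. To defeat more memory, we move several rows independently.

**Theorem 3.3.** *Let $d=12b+1$ and $\alpha d<k$. For every $\alpha$-JR algorithm with $b$ bits of memory and every $T\ge1$, there is an incremental sequence of $dT$ steps on which it makes at least $\frac{kT}{16\alpha}$ changes. The same holds for decremental sequences.*

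*Proof.* Apply Lemma 2.1 to the $2^b$ rules of the algorithm and the arc template with $d$ rows and $M=p+2T$. Start with the window of length $p$ and offset $(T,\dots,T)$. We construct $T$ rounds of $d$ arrivals each. In a round, the rows in some set $S\subseteq[d]$ grow by one candidate on the left, and the other rows grow by one candidate on the right.

Suppose the current window has length $m$. Let $W$ be one of the at most $2^b$ committees that the rules elect from it. Let $J$ be one of their at most $2^b$ patterns for length $m+1$. By Lemma 3.1, the algorithm can use $J$ only if it has at least $x/2$ runs in every row, so we assume this. Crucially, the available patterns do not depend on $S$.

Row $i$ of $J$ has two possible placements, depending on whether $i\in S$. By Equation (1), their symmetric difference has size at least $x$. Hence, at least one of them has a symmetric difference of size at least $x/2$ with row $i$ of $W$. Fix such a placement and call it *costly*.

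Choose $S$ uniformly at random. The number of rows with a costly placement is binomial with parameters $d$ and $1/2$. By Hoeffding's inequality, it is at most $d/4$ with probability at most $e^{-d/8}$. Since $4^be^{-d/8}<1$, some set $S$ gives more than $d/4$ costly rows for all pairs $(W,J)$ at once. We use this set. Whatever states the algorithm takes, its committees before and after the round are at least
$$\frac12\cdot\frac d4\cdot\frac x2=\frac k{16\alpha}$$
changes apart. As this holds for every choice of states, it also holds for the reversed sequence. $\square$

Consequently, making amortized $L\ge1$ changes requires $12b+1\ge\frac k{16\alpha L}$.

For arrivals and $\alpha=1$, this is nearly tight. An algorithm cannot afford to store the names of the committee members, since their length grows with the number of candidates. Instead, we store the few places at which a greedy recount would deviate from the current committee.

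**Theorem 3.4.** *For every $r\in[k]$, there is a polynomial-time incremental PJR+ algorithm that makes amortized $\frac kr+1$ changes and uses $\lceil r\log_2(8ek/r)\rceil$ bits of memory.*

*Proof.* Following Brill and Peters (2024), call a set of candidates *affordable* if the voters can pay $1$ for each of its members, where every voter spends at most $k/n$ and pays only for candidates she approves. This can be tested by a maximum flow computation. Affordable sets have size at most $k$, and their subsets are affordable.

A committee that contains an inclusion-maximal affordable set satisfies PJR+ (cf. Dong and Peters, 2025, Corollary 5.1). Indeed, an $\ell$-large group witnessing a violation has spent at most $\ell-1$, so it could also pay for its common candidate.

*The algorithm.* We maintain two disjoint sets $X$ and $Y$. Whenever $r$ divides $t$, including $t=0$, we *rebuild*. That is, we reset both sets to $\emptyset$, scan $C_t$ in order of index, and add each candidate to $X$ if $X$ remains affordable. At all other times, we add the arriving candidate $c$ to $Y$ if $X\cup Y\cup\{c\}$ is affordable. We always output $X\cup Y$, filled up with the remaining candidates of lowest index.

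Between rebuilds, $X\cup Y$ only grows, so a rejected candidate can never be added later. Thus, $X\cup Y$ is inclusion-maximal and the output satisfies PJR+. A rebuild makes at most $k$ changes. In every other step, only the arriving candidate can enter the committee. The first $t$ steps therefore make at most $t+k\lfloor t/r\rfloor$ changes.

*The state.* Scan the current candidates in order of index. Call a candidate *eligible* if it forms an affordable set together with the members of $X$ that precede it. All members of $X\cup Y$ are eligible. No candidate rejected during the last rebuild is eligible, because it failed exactly this test. Hence, the eligible candidates are the members of $X$ and at most $r-1$ candidates that arrived since the rebuild.

For each eligible candidate, in order, write the letter $\mathsf x$ if it is in $X$, the letter $\mathsf y$ if it is in $Y$, and the letter $\mathsf z$ otherwise. Pad the word with $\mathsf x$ to length $k+r$. This word and the current instance determine $X$ and $Y$: repeat the scan, test eligibility against the part of $X$ recovered so far, and read one letter whenever the test succeeds.

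The state consists of the word and of $t \bmod r$. Fewer than $r$ letters differ from $\mathsf x$, so the number of states is at most
$$r\sum_{j<r}\binom{k+r}j2^j\le r\left(\frac{2e(k+r)}r\right)^r\le\left(\frac{8ek}r\right)^r.\qquad\square$$

For $r=k$, we obtain amortized two changes with at most $5k$ bits. For $2\le L\le k$, choosing $r=\lceil k/(L-1)\rceil$ gives amortized $L$ changes with $\mathcal O((k/L)\log L)$ bits. The encoding does not survive withdrawals, because the scan can no longer be repeated once a member of $X$ has left.

**Open Question 1.** *Can JR be maintained under both arrivals and withdrawals with amortized $\mathcal O(1)$ changes and an amount of memory that depends only on $k$?*

## 4. Ordinal Preferences

We now assume that voters submit strict rankings. A committee $W$ satisfies *PSC* (Dummett, 1984) if $|W\cap S|\ge\min(\ell,|S|)$ whenever $\ell\in[k]$ and all members of some $\ell$-large group rank the set $S$ above all other available candidates. Dong and Peters (2025, Theorem 3.1) give a robust incremental PSC algorithm. No static rule comes close to this guarantee. Our proof only uses that a candidate ranked first by a $1$-large group must be elected.

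**Theorem 4.1.** *For $k\ge2$, every static rule satisfying PSC makes at least $\lfloor(k/2)^{1/3}\rfloor$ changes after some single arrival, and equally after some single withdrawal.*

*Proof.* For a static rule, an arrival and the reverse withdrawal cause the same number of changes. Let $r=\lfloor(k/2)^{1/3}\rfloor$, and suppose that no step causes more than $r-1$ changes.

Set $p=k+r(2r-1)$. Since $r^2(2r-1)<k$, we have $rp<(r+1)k$. We can thus choose $\varepsilon>0$ with
$$(1-\varepsilon)\frac{r+1}{rp}\ge\frac1k.$$
Consider the template with one row and $G=[r]$ in which $\varphi(g,0)=2$, $\varphi(g,g)=1$, and all other scores are $0$. Apply Lemma 2.1 with $M=p+1$. The voters of any $r+1$ types together form a $1$-large group.

The windows $C(0,p)$ and $C(1,p)$ are two steps apart, so their committees are at most $2r-2$ changes apart. By Equation (1), their common pattern $J\subseteq[p]$ has at most $2r-2$ runs. Its complement in $[p]$ then has at most $2r-1$ runs. As the complement has $r(2r-1)$ elements, one of these runs has length at least $r$.

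We now work in $C(0,p)=\{c_1,\dots,c_p\}$ and read subscripts modulo $p$. We have found a $u$ such that none of $c_{u+1},\dots,c_{u+r}$ is elected. Voters of type $(g,v)$ rank $c_v$ first and $c_{v+g}$ second. Let $c_u$ withdraw, which leaves at least $k$ candidates. For each $g\in[r]$, the candidate $c_{u+g}$ is now ranked first by the $r$ types $(g',u+g)$ with $g'\in[r]$ and also by the type $(g,u)$. PSC therefore requires all $r$ of these candidates to enter the committee, a contradiction. $\square$

We do not know whether the exponent is tight.

**Open Question 2.** *Is there a static PSC rule that makes $o(k)$ changes per step?*

**Rank-JR** A committee satisfies *rank-JR* (Brill and Peters, 2023) if, for every $r$, it satisfies JR when each voter approves her top $r$ available candidates. Dong and Peters (2025, Open Question 3) ask whether rank-JR can be maintained with amortized $\mathcal O(\sqrt k)$ changes under arrivals or under withdrawals. It cannot, and memory saves at most a constant factor over replacing the whole committee.

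**Theorem 4.2.** *For all $k\ge8$ and $T\ge1$, there are an incremental and a decremental sequence of $4T$ steps on which every sequence of rank-JR committees makes at least $2T\lfloor k/4\rfloor$ changes.*

The proof is in Appendix A. Its instances have size polynomial in $k$ and $T$. Since the bound holds for every sequence of committees, it also covers randomized and offline algorithms.

## 5. Proportional Clustering

Finally, let the voters and candidates lie in a pseudometric space with distance function $\operatorname{dist}$. A committee $W$ is *$\gamma$-proportionally fair* (Chen et al., 2019) if there are no candidate $c\in C\setminus W$ and $1$-large group $N'$ with $\operatorname{dist}(v,W)>\gamma\operatorname{dist}(v,c)$ for all $v\in N'$.

Here, the need for memory depends on $\gamma$. In part (b) below, the idea of clustering the voters first and the fairness calculation are due to Dong and Peters (2025, Theorem 4.1). We add the observation that recomputing the committee from scratch is already robust.

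**Theorem 5.1.** *(a) For $1\le\gamma<3$, the lower bounds of Theorems 3.2(b) and 3.3 with $\alpha=1$ hold for $\gamma$-proportional fairness. (b) There is a robust static rule that is $(2+\sqrt5)$-proportionally fair.*

*Proof.* For (a), take an approval profile. Put each voter at distance $1$ from the candidates she approves and at distance $3$ from the other candidates. Put any two voters, and any two candidates, at distance $2$. This is a metric, since two distinct points at distance $1$ from a common point are at distance $2$. A group witnessing a JR violation improves its distances from $3$ to $1$. Hence, a $\gamma$-proportionally fair algorithm yields a JR algorithm with the same memory and the same changes.

For (b), repeatedly remove a set of $\lceil n/k\rceil$ remaining voters of minimum diameter, for as long as possible. This gives at most $k$ clusters, and we repeat the first one until there are exactly $k$. Ties are broken independently of the candidates. In a fixed order, each cluster picks the closest candidate that has not been picked yet, breaking ties by index. The distance from a cluster to a candidate is the minimum over its members.

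To see that this rule is robust, compare its executions on $C$ and on $C\cup\{c\}$. We claim that the pool of unpicked candidates in the second execution always equals that of the first plus one extra candidate. If a cluster picks the extra candidate, its pick in the first execution becomes the new extra candidate. Otherwise, it makes the same pick in both. The claim follows by induction, so $c$ is the only candidate that can enter the committee.

For fairness, let $\gamma=2+\sqrt5$ and suppose that $N'$ and $c$ witness a violation. Let $v\in N'$ be farthest from $c$, at distance $\Delta$. Fewer than $\lceil n/k\rceil$ voters remain unclustered, so some cluster meets $N'$. The first such cluster has diameter at most $2\Delta$. Let $v'$ lie in both this cluster and $N'$, and let $a=\operatorname{dist}(v',c)$. The committee contains a candidate closest to the cluster, so
$$\operatorname{dist}(v',W)\le2\Delta+a\qquad\text{and}\qquad\operatorname{dist}(v,W)\le3\Delta+2a.$$
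The violation gives $2\Delta>(\gamma-1)a$ and $2a>(\gamma-3)\Delta$. Thus $a,\Delta>0$, and multiplying yields $4>(\gamma-1)(\gamma-3)=4$, a contradiction. $\square$

## 6. Conclusion and Open Questions

We asked how much of the past is needed to keep a proportional committee stable. For JR and PSC, every deterministic algorithm that makes few changes must depend on the history. For JR and PJR+ under arrivals, the product of memory and amortized changes is linear in $k$, up to a logarithmic factor. Table 1 summarizes the results.

| Axiom | Changes of the best static rule | Arrivals, with memory |
|---|---|---|
| JR and PJR+ | $\Theta(k)$ | $\Omega(k/L)$ bits needed, $\mathcal O((k/L)\log L)$ suffice |
| $\alpha$-JR | $\Theta(k/\alpha)$ | $\Omega(k/(\alpha L))-\mathcal O(1)$ bits needed |
| PSC | $\Omega(k^{1/3})$ | one change (Dong and Peters, 2025) |
| rank-JR | $\Theta(k)$ | $\Theta(k)$ changes with any memory |
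| Proportional fairness, $\gamma<3$ | $\Omega(k)$ | $\Omega(k/L)$ bits needed |
| Proportional fairness, $\gamma=2+\sqrt5$ | $1$ | no memory needed |

*Table 1.* Summary of the bounds. Memory bounds refer to algorithms making amortized $L$ changes, where $2\le L\le k/32$.

Our memory lower bounds have two limitations. First, they concern deterministic algorithms. Randomization can replace memory for maximal independent sets (Censor-Hillel et al., 2016), and it is open whether it can do so for JR or PSC. Second, the profiles that defeat arbitrary rules are extremely large. Example 1 shows that small profiles defeat anonymous JR rules with the usual tie-breaking, but we do not know whether polynomially many voters are enough to defeat every rule. It also remains to find the smallest factor between $3$ and $2+\sqrt5$ for which clustering admits a robust static rule.

## A. Missing Proof for Section 4

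**Theorem 4.2.** *For all $k\ge8$ and $T\ge1$, there are an incremental and a decremental sequence of $4T$ steps on which every sequence of rank-JR committees makes at least $2T\lfloor k/4\rfloor$ changes.*

*Proof.* We force the committee to alternate between the two perfect matchings of an even cycle. As in Dong and Peters (2025, Theorem 3.3), an additional candidate $\bar c$ unites the voters who are left unrepresented.

Arrange $n=2k$ voters in four disjoint cycles, each of some length $2h$ with $h\in\{\lfloor k/4\rfloor,\lceil k/4\rceil\}$. Any two voters form a $1$-large group. Each cycle $v_1,\dots,v_{2h}$ has the following *edge candidates*, each with two *owners* and a *level*.

- For $2\le j\le2h-1$, candidate $y_j$ is owned by $v_j$ and $v_{j+1}$ and has level $T+j$.
- For $0\le\tau\le T$, candidate $z_\tau$ has level $T+1-\tau$. It is owned by $v_1$ and $v_2$ if $\tau$ is even, and by $v_{2h}$ and $v_1$ if $\tau$ is odd.

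Candidate $\bar c$ is owned by all $2k$ voters and has the highest level $\Lambda=T+2k$. Every voter also has $\Lambda^2$ private dummy candidates. Her ranking begins with $\Lambda$ blocks. Block $\lambda$ consists of the candidate of level $\lambda$ that she owns, if there is one, followed by $\Lambda$ of her dummies. All other candidates come after these blocks.

Let $C^\tau$ contain all candidates except $z_{\tau+1},\dots,z_T$ of each cycle. Four arrivals lead from $C^\tau$ to $C^{\tau+1}$. In any $C^\tau$, an owner ranks an available candidate of level $\lambda$ between positions $(\lambda-1)\Lambda+1$ and $(\lambda-1)\Lambda+\lambda\le\lambda\Lambda$. Thus, a voter's top $\lambda\Lambda$ candidates are the available candidates of level at most $\lambda$ that she owns, together with some of her dummies. Let $W$ satisfy rank-JR in $C^\tau$.

**Claim 1:** $\bar c\notin W$, and $W$ contains exactly $h$ of the edge candidates and dummies of each cycle of length $2h$.

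In each cycle, let $F=\{z_\tau,y_3,y_5,\dots,y_{2h-1}\}$ if $\tau$ is even and $F=\{z_\tau,y_2,y_4,\dots,y_{2h-2}\}$ if $\tau$ is odd. Every voter of the cycle owns exactly one member of $F$. For $e\in F$, let $D(e)$ consist of the dummies of the owners of $e$ and of the available candidates that share an owner with $e$ and have level at most that of $e$. Rank-JR for the two owners of $e$ gives $W\cap D(e)\ne\emptyset$.

The sets $D(e)$ are pairwise disjoint. Each dummy and each member of $F$ lies in exactly one of them. Any other available edge candidate shares an owner with at most two members of $F$, and one of these has a strictly lower level. For an earlier $z_{\tau'}$ and for $y_2\notin F$, that member is $z_\tau$. For $y_j\notin F$ with $j\ge3$, it is $y_{j-1}$. Such a candidate therefore lies in at most one set.

Over all four cycles, we obtain $k$ disjoint sets, none of which contains $\bar c$. So $W$ consists of exactly one member of each set, which proves the claim.

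**Claim 2:** In at least three cycles, the members of $W$ are edge candidates that form a perfect matching containing $z_\tau$.

All voters rank $\bar c$ in their top $\Lambda^2$. By rank-JR, at most one voter has no member of $W$ in her top $\Lambda^2$. Hence, in at least three cycles, each of the $2h$ voters owns an elected edge candidate or has an elected dummy. By Claim 1, the cycle has only $h$ elected candidates, so they are edge candidates forming a perfect matching. One of them lies in $D(z_\tau)$, whose only edge candidate is $z_\tau$. This proves the claim.

Now take rank-JR committees for $C^\tau$ and $C^{\tau+1}$. At least two cycles satisfy Claim 2 for both. An even cycle of length at least four has exactly two perfect matchings, and these are edge-disjoint. Since $z_\tau$ and $z_{\tau+1}$ lie on the two different edges at $v_1$, the committees use different matchings in each of these two cycles. They are therefore at least $2\lfloor k/4\rfloor$ changes apart. Summing over $\tau=0,\dots,T-1$ proves the incremental bound, and reversing the sequence proves the decremental bound. $\square$
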